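# CONVEX INTEGRALS WHOSE CONJUGATES ARE INTEGRALS

Claude

*Autonomous unpublished manuscript*

Rockafellar proved that the integral of a convex function of $u(t)$ has as its conjugate the integral of the conjugate function. We determine how much of this survives when derivatives of $u$ enter the integrand. The functions $u$ are periodic, with any number of variables and components. The Lagrangian is finite, continuous, of any order, and independent of $t$. The integral, though not necessarily the Lagrangian, is assumed to be convex, and not affine on any line of constant functions. We show that its conjugate is again an integral exactly when an invertible linear differential substitution splits it into one of Rockafellar's functionals and a quadratic functional whose operator has a differential inverse. The quadratic term can always be removed for curves and for scalar functions, and in no other dimensions. A companion theorem treats convex integrands which depend on $t$ and may be infinite, under assumptions of coercivity and of finiteness near the origin.

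Let $T=(R/2\pi Z)^d$, with the invariant measure $dt$ of total mass one. Let $D$ be the space of $C^\infty$ functions from $T$ to $R^n$, paired with itself by $\langle u,v\rangle=\int_T u\cdot v\,dt$. Points of $R^n$ are identified with constant functions. The *conjugate* of a functional $J$ on $D$ is

$$J^*(v)=\sup\{\langle u,v\rangle-J(u)\mid u\in D\},\qquad v\in D .$$

Suppose that $F(t,x)$ is finite and convex in $x$, and bounded and measurable in $t$ for each $x$. Rockafellar [9, Corollary 2 to Theorem 4] showed that

$$I_F(u)=\int_T F(t,u(t))\,dt\quad\text{has the conjugate}\quad I_{F^*}(v)=\int_T F^*(t,v(t))\,dt, \tag{1}$$

where $F^*$ is the conjugate of $F$ in its second argument.

The central question of [9] is whether conjugacy leads from integrals to integrals, and one of its motives is the calculus of variations. We put that question to the functionals of the calculus of variations themselves. A *variational integral* will mean a functional

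$$J(u)=\int_T f(j^ku(t))\,dt,$$

where $j^ku$ lists the derivatives of $u$ of orders $0,\dots,k$, and the *Lagrangian* $f$ is real-valued and continuous. We call $J$ *nondegenerate* if its restriction to the constants is not affine on any line.

The conjugate of $\frac12\int(u^2+\dot u^2)\,dt$ is a double integral against a Green's function. On the other hand, it follows from (1) that

$$\int F(u_1,\,u_2-\dot u_1)\,dt\quad\text{has the conjugate}\quad\int F^*(v_1-\dot v_2,\,v_2)\,dt .$$

To tell such cases apart without prescribing a form for the conjugate, call a functional $L:D\to(-\infty,+\infty]$ *local* if

$$L(v+h_1+h_2)+L(v)=L(v+h_1)+L(v+h_2)$$

whenever $h_1$ and $h_2$ have disjoint supports.

Our main result (Theorem 1) is that a nondegenerate convex variational integral has a local conjugate if and only if

$$J(u)=\int_T\left[F(y)+\tfrac12\,z\cdot Az+c\cdot z\right]dt,\qquad (y,z)=Pu. \tag{2}$$

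Here $F$ is convex, $A$ is positive, and both $P$ and $A$ are linear differential operators with constant coefficients whose inverses are differential operators. In this class, therefore, formula (1) accounts for everything that is not quadratic. No differentiability or growth condition is imposed on $f$. One consequence is a normal form for translation-invariant monotone Euler–Lagrange operators with local inverses. Convexity is essential here: for *every* scalar variational integral $J_0$ with smooth Lagrangian, the Euler–Lagrange operator of $\int u_1u_2\,dt+J_0(u_1)$ has a differential inverse.

Theorem 2 shows that the variables $z$ can be eliminated exactly when $J$ has a convex Lagrangian. This is automatic if $d=1$ or $n=1$, and it can fail for every other pair $(d,n)$. Theorem 3 is the companion result for normal convex integrands composed with a constant-coefficient operator.

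When the Lagrangian is convex, duality theory expresses $J^*$ as an infimum of integrals over auxiliary fields subject to a differential equation [3], [11]. That expression does not say when $J^*$ is local. Moreover, $J$ can be convex when $f$ is not, a phenomenon studied by Dacorogna [2], by Bögelein, Dacorogna, Duzaar, Marcellini and Scheven [1], and by Kim and Yan [4]. The closest earlier results known to us are algebraic and correspond to quadratic $J$. By a theorem of Harder, a positive definite polynomial matrix in one variable with constant determinant is congruent to a constant matrix; see [6, Chapter VII]. Parimala [7] showed that this fails in two variables, and such matrices were studied further in [5]. Section 2 adapts the classical reduction proof of Harder's theorem to nonlinear functionals. The algebra in §3 belongs to the same circle of ideas, and the example in Theorem 2 uses Parimala's matrix.

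Unless otherwise stated, an *operator* is a linear differential operator with real constant coefficients. We identify it with its symbol, so that $P(xe^{i\xi\cdot t})=P(\xi)x\,e^{i\xi\cdot t}$. A dagger denotes the formal adjoint, whose symbol is the conjugate transpose for real $\xi$. An operator is *unimodular* if its determinant is a nonzero constant. It is *positive* if its symbol is Hermitian and positive definite for all $\xi\in R^d$.

Three elementary facts will be used repeatedly.

(A) A polynomial bounded on $Z^d$ is constant.

(B) Averaging $u$ over a closed group of translations does not increase a convex variational integral. This is Jensen's inequality.

(C) A finite convex function on $R^n$ which is affine on a line is affine on all parallel lines. If it is affine on no line, it tends to $+\infty$ at infinity once a suitable linear function is subtracted [10, §§8, 13, 14].

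**2. Integrals along curves.** We begin on the circle, where the variable is called $s$ and the functions $q$. Given integers $k_1,\dots,k_n\ge0$, write

$$a=(q_i^{(k_i)})_{1\le i\le n},\qquad b=(q_i^{(j)})_{1\le i\le n,\ 0\le j<k_i},$$

and consider

$$K(q)=\int f(s,b(s),a(s))\,ds, \tag{3}$$

with $f$ smooth and periodic in $s$. The *weight* of this representation is $\sum k_i$. A vector $e\in R^n$ is *flat* if $f_{aa}e=0$ identically. For $e\in R^n$ and a positive integer $\lambda$, let $h_\lambda$ have the components

$$\lambda^{-k_i}e_i\cos(\lambda s-k_i\pi/2).$$

For this curve $a=e\cos\lambda s$ and $b=O(1/\lambda)$.

LEMMA 1. *Let the functional* (3) *be convex. Then $f$ is convex in $a$. If $\lim_{\lambda\to\infty}K(\mu h_\lambda)$ is bounded above as a function of $\mu\in R$, then $e$ is flat.*

*Proof.* For any $q$ and any smooth scalar function $\chi$,

$$0\le K''(q)(\chi h_\lambda,\chi h_\lambda)\longrightarrow\tfrac12\int\chi^2\,e\cdot f_{aa}(s,b,a)e\,ds .$$

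Hence $f_{aa}\ge0$. Next, the function

$$G(\mu)=\lim_{\lambda\to\infty}K(q+\mu h_\lambda)=\iint f(s,b(s),a(s)+\mu e\cos\theta)\,d\theta\,ds$$

is convex. It is bounded above, because $K(q+\mu h_\lambda)\le\frac12K(2q)+\frac12K(2\mu h_\lambda)$. It is therefore constant, and $G''(0)=0$ gives $e\cdot f_{aa}e=0$ along $q$. Since $q$ is arbitrary and $f_{aa}\ge0$, the vector $e$ is flat.

LEMMA 2. *Suppose that $e$ is flat, and that $k_i\ge1$ for some $i$ with $e_i\ne0$. Then there is a unimodular $Q$ such that $K\circ Q$ has a representation of smaller weight. The new Lagrangian is independent of $s$ if $f$ is. If $e$ is a coordinate vector, one can take $Q=I$.*

*Proof.* Renumber and normalize so that $e_1=1$ and $k_1\ge k_i$ whenever $e_i\ne0$. Define $q=Q\tilde q$ by

$$q_1=\tilde q_1,\qquad q_i=\tilde q_i+e_i\,\tilde q_1^{(k_1-k_i)}\quad(i>1),$$

the last term being omitted if $e_i=0$. Then $b$ is a linear function of $\tilde b$, and $a=\tilde a_1e+(0,\tilde a_2,\dots,\tilde a_n)$. Flatness means that $e\cdot f_a$ does not depend on $a$. The Lagrangian thus becomes

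$$f_0(s,\tilde b,\tilde a_2,\dots,\tilde a_n)+m(s,\tilde b)\,\tilde a_1 .$$

Let $\Phi(s,\tilde b)$ be the integral of $m$, starting from $0$, with respect to the variable $\tilde q_1^{(k_1-1)}$. Subtracting the total derivative $d\Phi/ds$ leaves the functional unchanged. It removes $\tilde a_1$ and introduces no higher derivatives.

COROLLARY. *If the functional* (3) *is convex and bounded above on $\{q\mid \sup|q|\le1\}$, then $K(q)=\int f_0(s,q(s))\,ds$ for a smooth $f_0$.*

*Proof.* Take a representation of least weight. If $k_i\ge1$ and $e$ is the $i$th coordinate vector, then $\mu h_\lambda\to0$ uniformly for each $\mu$. So $e$ is flat by Lemma 1, and Lemma 2 lowers the weight.

We return to arbitrary $d$. A *local minorant* of $K^*$ is a convex, local, translation-invariant functional $L:D\to(-\infty,+\infty]$ such that $L\le K^*$, and such that $L(x)\to+\infty$ as the constant $x$ tends to infinity. All our information about conjugates will come through the next lemma.

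LEMMA 3. *Let $K$ be a nondegenerate convex variational integral with smooth Lagrangian, and let $\psi$ be its restriction to the constants. Suppose that $K^*$ has a local minorant $L$. Then for every nonzero $\xi\in Z^d$ there is a unimodular operator $Q_\xi$ in one variable, with $Q_\xi(0)=I$, such that for all $q$*

$$K\big((Q_\xi q)(\xi\cdot t)\big)=\int\psi(q(s))\,ds. \tag{4}$$

*Proof.* Restrict $K$ and $L$ to functions of $s=\xi\cdot t$. By (B), the restriction of $K^*$ is the conjugate of the restriction of $K$. Hence the hypotheses persist, and we may assume $d=1$.

They also persist when $K$ and $L$ are replaced by $K\circ Q$ and $L\circ(Q^\dagger)^{-1}$, with $Q$ unimodular. Choose $Q$ and a representation of $K\circ Q$, independent of $s$, of the least possible weight. If that weight is zero, then $QQ(0)^{-1}$ satisfies (4). Otherwise, rename $K\circ Q$ as $K$, with Lagrangian $f(b,a)$, and suppose that $k_1\ge1$. We shall reach a contradiction in three steps.

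*The function $f(0,\cdot)$ is affine on no line.* If it were affine in a direction $e\neq0$, then $K(\mu h_\lambda)\to f(0,0)$ by (C), and $e$ would be flat. By Lemma 2 and minimality, $k_i=0$ whenever $e_i\ne0$. But then $K(\mu e)=f(0,\mu e)$ is affine in $\mu$, contrary to nondegeneracy.

By (C) there are consequently $\ell$ and $\rho>0$ with $f(0,a)-\ell\cdot a\ge f(0,0)+2$ on $|a|=\rho$. For small $b$ we have $f(b,a)-\ell\cdot a\ge f(b,0)+1$ on the same sphere. Convexity in $a$ now gives constants $\eta>0$ and $C_0$ such that

$$f(b,a)\ge\ell\cdot a+|a|/\rho-C_0\qquad\text{for all } a \text{ and all } |b|\le\eta. \tag{5}$$

*The conjugate is bounded on certain rapidly oscillating functions.* Choose a constant $v_0$ such that $K_0=K-\langle\cdot,v_0\rangle$ tends to $+\infty$ on the constants. By (B), $K_0$ is bounded below.

Let $q$ have period $2\pi/m$, where $m$ is a positive integer, and suppose that $K_0(q)\le K_0(0)+1$. The constants below do not depend on $q$ or $m$. By (B), the mean $x$ of $q$ lies in a fixed bounded set. The curve $\tilde q=(q-x)/2$ has mean zero and satisfies

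$$K(\tilde q)=K_0(\tilde q)\le\tfrac12K_0(q)+\tfrac12K_0(-x)\le C_1 .$$

We take $C_1\ge K(0)$, so that $K(\theta\tilde q)\le C_1$ for $0\le\theta\le1$. For curves of mean zero and period $2\pi/m$, one has

$$\int a\,ds=0,\qquad \|b\|_\infty\le (C/m)\|a\|_1 .$$

Fix $N>0$ with $N/\rho-C_0>C_1$, and let $m$ be so large that $CN/m\le\eta$. If $\|\tilde a\|_1\ge N$, we could apply (5) to $\theta\tilde q$ with $\theta=N/\|\tilde a\|_1$ and obtain $K(\theta\tilde q)>C_1$. Hence $\|\tilde a\|_1<N$. Since $k_1\ge1$, it follows that $\|\dot q_1\|_1<C_2$.

Now let $q$ be any curve of period $2\pi/m$ with $\|\dot q_1\|_1\ge C_2$, and put $\theta=C_2/\|\dot q_1\|_1$. We have just shown that $K_0(\theta q)>K_0(0)+1$. By convexity, $K_0(q)\ge K_0(0)+1/\theta$. As $K_0$ is bounded below, we obtain

$$\delta\|\dot q_1\|_1\le K_0(q)+C_3,\qquad\delta=1/C_2,$$

for all curves of period $2\pi/m$, provided $m$ is large.

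Let $e$ now denote the first coordinate vector. If $w$ is a smooth scalar function of period $2\pi/m$, then by (B) the supremum defining $K^*(v_0+\dot we)$ may be taken over curves of that period. Integration by parts gives

$$L(v_0+\dot we)\le K^*(v_0+\dot we)\le C_3\qquad\text{if }\sup|w|\le\delta. \tag{6}$$

*Such a bound is incompatible with locality.* By (6), $L(v_0)$ is finite. For smooth scalar $h$ set

$$S(h)=L(v_0+he)+L(v_0-he)-2L(v_0).$$

This functional is convex, vanishes at $0$, and is additive on functions with disjoint supports.

Suppose that $h$ is supported in an arc of length less than $\pi/m$, and that $|h|\le\delta m/\pi$. The alternating sum

$$\sum_{j=0}^{2m-1}(-1)^jh(s-j\pi/m)$$

is then the derivative of a function $w$ to which (6) applies. Locality and translation invariance yield

$$mS(h)=L(v_0+\dot we)-L(v_0)\le C_4,\qquad C_4=C_3-L(v_0)\ge0 .$$

Take a smooth partition of unity $\chi_1,\dots,\chi_{4m}$ on the circle, with supports in arcs of length less than $\pi/m$, such that distinct functions with indices of the same parity have disjoint supports. Fix $\mu>0$ and put $\theta=2\pi\mu/(\delta m)$, which is at most $1$ for large $m$. Separating odd and even indices, we find

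$$S(\mu)\le\tfrac12\sum_jS(2\mu\chi_j)\le\tfrac\theta2\sum_jS(2\mu\chi_j/\theta)\le2C_4\theta .$$

Letting $m\to\infty$ gives $L(v_0+\mu e)+L(v_0-\mu e)\le2L(v_0)$ for every $\mu>0$. This contradicts the growth of $L$ on the constants.

For nondegenerate $K$, the matrices $\psi''(x)$ have no common null vector. Hence there are constants $x_1,\dots,x_p$ such that $\Sigma=\sum_j\psi''(x_j)$ is positive definite. For any such choice, define a symmetric operator $H$ by

$$\langle h,Hh\rangle=\sum_{j=1}^pK''(x_j)(h,h). \tag{7}$$

COROLLARY. *Under the hypotheses of Lemma* 3, *$H$ is positive and unimodular, and*

$$Q_\xi(\tau)^\dagger H(\tau\xi)\,Q_\xi(\tau)=\Sigma\qquad(\tau\in R,\ 0\ne\xi\in Z^d). \tag{8}$$

*Proof.* Differentiating (4) twice at the points $x_j$ gives (8) for integers $\tau$, hence for all $\tau$. Since $\det Q_\xi=1$, the matrix $H$ is positive definite with determinant $\det\Sigma$ on a dense subset of $R^d$. By continuity this holds everywhere.

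**3. Positive unimodular matrices.** The operators $Q_\xi$ belonging to different directions need not fit together into one operator. This section analyses the obstruction. We use the theorem of Quillen [8] and Suslin [12] that a finitely generated projective module over a polynomial ring over a field is free.

A *metric* is a square matrix $A(\xi)$ of complex polynomials which has constant determinant and is Hermitian positive definite for $\xi\in R^d$. Two metrics of the same size are *equivalent* if $A=X^\dagger A'X$ for a polynomial matrix $X$. By (A), $\det X$ is then a nonzero constant, so this is an equivalence relation.

A *bounded map* from $A$ to $A'$ is a polynomial matrix $X$, possibly rectangular, such that $X^\dagger A'X\le CA$ on $R^d$ for some $C$. A *bounded vector* for $A$ is a polynomial column $x$ such that $x^\dagger Ax$ is bounded on $R^d$. We call $A$ *pure* if its only bounded vector is $0$.

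LEMMA 4. *If $H$ is a positive unimodular operator, there is a unimodular operator $Q$ such that $Q^\dagger HQ=I_r\oplus A$ with $A$ pure. Either summand may be absent. If $H=B^\dagger B$ for some polynomial matrix $B$, then $A$ is absent.*

*Proof.* The bounded vectors form a complex vector space, stable under the involution $x(\xi)\mapsto\overline{x(-\xi)}$. If this space is not zero, it contains a nonzero fixed vector $x$. The entries of $x$ lie in the ring $\mathcal R=R[i\xi_1,\dots,i\xi_d]$ of symbols of real operators. By (A) we may normalize so that $x^\dagger Hx=1$. Then

$$\mathcal R^n=\mathcal Rx\oplus\{x'\mid x^\dagger Hx'=0\}.$$

The second summand is free by the Quillen–Suslin theorem. In the resulting basis $H$ becomes $1\oplus H'$, and we repeat the argument with $H'$.

If $H=B^\dagger B$, then $A=\sum_j\ell_j^\dagger\ell_j$ for certain polynomial rows $\ell_j$. Since $\ell_jA^{-1}\ell_j^\dagger\le1$, each $A^{-1}\ell_j^\dagger$ is a bounded vector. Thus all the $\ell_j$ vanish, which is impossible unless $A$ is absent.

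LEMMA 5. *Suppose that a metric $A$ is equivalent to $A(\cdot+\kappa)$ for all $\kappa$ in a set spanning $R^d$. Then $A$ is equivalent to the identity matrix.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $\xi=(\tau,\eta)$ with $\tau\in R$, and let $\Bbbk=\mathbf C(\eta)$.

We first repeat the proof of Harder's theorem over $\Bbbk$. Among the matrices $X$ invertible over $\Bbbk[\tau]$, choose one for which the diagonal entries of $A'=X^\dagger AX$ have the least sum of degrees in $\tau$. For generic real $\eta$, the matrix $A'$ is positive definite for all real $\tau$. So these degrees are even numbers $2m_i$, and $\deg A'_{ij}\le m_i+m_j$.

Suppose that $\sum m_i>0$. The matrix of the coefficients of $\tau^{m_i+m_j}$ in $A'_{ij}$ is then singular, because $\det A'$ is independent of $\tau$. Let $e\ne0$ be a null vector over $\Bbbk$, numbered so that $e_1\ne0$ and $m_1\ge m_i$ whenever $e_i\ne0$. Replacing the first column $X_1$ by $\sum e_i\tau^{m_1-m_i}X_i$ lowers the degree of $A'_{11}$, a contradiction. Hence $A'$ is independent of $\tau$.

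Let $W$ be the set of polynomial columns $x$ for which $x^\dagger Ax$ is bounded in $\tau$ for each real $\eta$. It is a module over $\mathbf C[\eta]$. If a square matrix $X$ has its columns in $W$, then $X^\dagger AX$ and $\det X$ are bounded in $\tau$, and so independent of $\tau$. These determinants generate an ideal $\mathfrak a$ of $\mathbf C[\eta]$. Clearing denominators in the matrix found above shows that $\mathfrak a\ne0$.

The ideal $\mathfrak a$ depends only on the equivalence class of $A$. It is therefore invariant under translation by the $\eta$-component $\kappa'$ of each of the given vectors $\kappa$. Let $g$ be a nonzero element of $\mathfrak a$ of least degree. The differences $g(\cdot+\kappa')-g$ lie in $\mathfrak a$ and have lower degree, so they vanish. Since the $\kappa'$ span $R^{d-1}$, the polynomial $g$ is constant.

We thus have $\sum_jc_j(\eta)\det X_j=1$ for suitable matrices $X_j$ with columns in $W$. The matrix

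$$Y(\tau,\eta)=\sum_jc_j(\eta)\,X_j(\tau,\eta)\operatorname{adj}X_j(0,\eta)$$

has its columns in $W$, and $Y(0,\eta)=I$. Consequently $Y^\dagger AY=A(0,\eta)$. It follows that $A(0,\eta)$ is equivalent to each $A(0,\eta+\kappa')$. Setting $\tau=0$ makes these into equivalences in $d-1$ variables, and the induction hypothesis applies.

LEMMA 6. *For every pure metric $A$ there is a nonzero polynomial $\omega$ with the following property: if $\kappa\in R^d$ and $\omega(\kappa)\ne0$, the only bounded map from $A$ to $A(\cdot+\kappa)$ is zero.*

*Proof.* Up to equivalence, $A$ is a direct sum of metrics $A_i$, none of which is equivalent to a nontrivial direct sum. Each $A_i$ is pure. It is enough to consider a nonzero bounded map $X$ from $A_i$ to $A'=A_j(\cdot+\kappa)$.

Its adjoint $X^\sharp=A_i^{-1}X^\dagger A'$ is a bounded map in the opposite direction. For real $\xi$, the matrix $X^\sharp X$ is self-adjoint and nonnegative for the inner product $A_i(\xi)$, and its eigenvalues are bounded. By (A), its characteristic polynomial does not depend on $\xi$. Its spectral projections are therefore polynomial matrices. Their ranges are orthogonal with respect to $A_i$, and they are free modules by the Quillen–Suslin theorem.

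Since $A_i$ is indecomposable, there is just one eigenvalue. Thus $X^\sharp X=\lambda I$ with $\lambda>0$. The same reasoning applies to $XX^\sharp$, so $X$ is square, and $\lambda^{-1/2}X$ is an equivalence between $A_i$ and $A_j(\cdot+\kappa)$.

For fixed $i$ and $j$, any two vectors $\kappa$ admitting such an equivalence differ by a translation that preserves the class of $A_j$. Because $A_j$ is pure, Lemma 5 confines these translations to a proper subspace. All the exceptional $\kappa$ therefore lie in finitely many affine hyperplanes. We let $\omega$ be the product of their defining affine functions.

**4. Second variations.** Our Lagrangians are only continuous, so we need a way of smoothing them which preserves the convexity of the integral.

LEMMA 7. *Let $J$ be a convex variational integral. There are convex variational integrals $J_\varepsilon$, $0<\varepsilon\le1$, with smooth Lagrangians $f_\varepsilon$ of the same order, such that $f_\varepsilon\to f$ locally uniformly as $\varepsilon\to0$ and*

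$$J(u)\le J_\varepsilon(u)\le\tfrac12J(2u)+C. \tag{9}$$

*If $f$ is convex, so is $f_\varepsilon$.*

*Proof.* Let $V$ be the space of $R^n$-valued trigonometric polynomials of degree at most $k$ in each variable, with the $L^2$ norm. Translations act orthogonally on $V$, and $\gamma\mapsto j^k\gamma(t)$ maps $V$ onto the space of $k$-jets. Let $\nu_\varepsilon$ be a probability measure on $V$ with a smooth radial density supported in the ball of radius $\varepsilon$. Put

$$J_\varepsilon(u)=\int_VJ(u+\gamma)\,d\nu_\varepsilon(\gamma).$$

The distribution of $j^k\gamma(t)$ is independent of $t$, and it has a smooth, even, compactly supported density. The convolution of $f$ with this density is a Lagrangian for $J_\varepsilon$. The first inequality in (9) is Jensen's. The second follows from $J(u+\gamma)\le\frac12J(2u)+\frac12J(2\gamma)$.

For the rest of this section, let $J$ be convex and nondegenerate with $J^*$ local, and put $K=J_1$. Since $K\ge J$, the functional $K$ is nondegenerate. By (9) we have $\frac12J^*-C\le K^*$. Moreover $J^*(x)\ge|x|-\max_{|e|=1}J(e)$ for constant $x$. Thus $K^*$ has a local minorant, and §2 provides operators $Q_\xi$ and $H$.

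Fix $\varepsilon$ and $u\in D$. Write $J_\varepsilon''(u)(h,h)=\langle h,Mh\rangle$, where $M$ is a symmetric differential operator with smooth variable coefficients. Expanding these coefficients in Fourier series, we have

$$M(xe^{i\xi\cdot t})=\sum_{\kappa\in Z^d}M_\kappa(\xi)x\,e^{i(\xi+\kappa)\cdot t},$$

with polynomial matrices $M_\kappa$.

LEMMA 8. *For every $\kappa$, the matrix $H(\cdot+\kappa)^{-1}M_\kappa$ is a bounded map from $H$ to $H(\cdot+\kappa)$.*

*Proof.* Fix a nonzero $\xi\in Z^d$, and put $h=(Q_\xi q)(\xi\cdot t)$. The functional $q\mapsto J_\varepsilon(u+h)$ is convex. Integration over the fibres of $t\mapsto\xi\cdot t$ puts it in the form (3). By (9) and (4),

$$J_\varepsilon(u+h)\le\tfrac14J(4u)+\tfrac14K(4h)+C=\tfrac14J(4u)+\tfrac14\int\psi(4q)\,ds+C .$$

The corollary to Lemma 2 shows that this functional has a smooth Lagrangian containing no derivatives. In particular $\langle h,Mh\rangle\le C_\xi\int|q|^2ds$.

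Apply this to the real and imaginary parts of $q=xe^{i\tau s}$, and use (8). With a new constant $C_\xi$, we get

$$0\le M_0(\tau\xi)\le C_\xi H(\tau\xi),\qquad\tau\in Z .$$

The polynomial $\operatorname{tr}(H^{-1}M_0)$ is thus constant on the line $R\xi$. Its value at every lattice point is therefore its value $C_0$ at the origin. Hence $0\le M_0\le C_0H$ on all of $Z^d$.

The Cauchy–Schwarz inequality for the nonnegative Hermitian form defined by $M$ now gives

$$|x'^\dagger M_\kappa(\xi)x|^2\le C_0^2\,\big(x'^\dagger H(\xi+\kappa)x'\big)\big(x^\dagger H(\xi)x\big),\qquad\xi\in Z^d .$$

With $X=H(\cdot+\kappa)^{-1}M_\kappa$, this says that $X^\dagger H(\cdot+\kappa)X\le C_0^2H$ on $Z^d$. By (A), the polynomial $\operatorname{tr}\big(H^{-1}X^\dagger H(\cdot+\kappa)X\big)$ is constant. This yields the required bound on $R^d$.

**5. Local conjugates.** We can now prove the classification.

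THEOREM 1. *For a nondegenerate convex variational integral $J$, the following are equivalent.*

(a) *$J^*$ is local.*

(b) *$J^*(v)=\int_Tg(j^lv(t))\,dt$ for some $l$ and some lower semi-continuous $g$ with values in $(-\infty,+\infty]$.*

(c) *$J$ has the form* (2), *where $P$ is unimodular, $y$ has $r$ components $(0\le r\le n)$, $F$ is a finite convex function on $R^r$, $A$ is a positive unimodular operator of size $n-r$, and $c$ is a constant vector.*

*When* (c) *holds,*

$$J^*(v)=\int_T\left[F^*(y^*)+\tfrac12(z^*-c)\cdot A^{-1}(z^*-c)\right]dt,\qquad(y^*,z^*)=(P^\dagger)^{-1}v. \tag{10}$$

*Proof.* Assume (c). Since $P$ is a bijection of $D$, the supremum defining $J^*$ splits into one over $y$ and one over $z$. The first is given by (1), and the second by completing the square. This proves (10), and hence (b).

If (b) holds and $h_1,h_2$ have disjoint supports, then one of them vanishes near any given point. The identity defining locality therefore holds for the integrands. This proves (a).

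Now assume (a), and take the notation of §4. By Lemma 4 we may make a unimodular substitution after which $u=(y,z)$ and $H=I_r\oplus\tilde A$, with $\tilde A$ pure. Relations (7) and (9) and the conclusion of Lemma 8 are preserved, and the orders of the Lagrangians of the $J_\varepsilon$ remain bounded.

Write $M$ in blocks $M^{yy},M^{yz},M^{zy},M^{zz}$. Lemma 8 has three consequences.

First, each $M^{yy}_\kappa$ is a bounded polynomial matrix, hence constant. Thus $M^{yy}$ has order zero.

Second, the columns of $\tilde A(\cdot+\kappa)^{-1}M_\kappa^{zy}$ are bounded vectors for a translate of $\tilde A$, so they vanish. Thus $M^{zy}=0$, and by symmetry $M^{yz}=0$.

Third, Lemma 6 gives $\omega(\kappa)M_\kappa^{zz}=0$ for all $\kappa$, where $\omega$ depends only on $\tilde A$. In other words, every coefficient $m_u(t)$ of the operator $M^{zz}$ belonging to $u$ satisfies

$$\omega(-i\partial)\,m_u=0 .$$

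The value $m_u(t)$ depends only on a finite jet of $u$ at $t$. If $u$ is supported in a small ball, then so is $m_u-m_0$. We may regard this difference as a compactly supported function on $R^d$ annihilated by $\omega(-i\partial)$, and taking Fourier transforms shows that it is zero. Every finite jet at every point belongs to some $u$ of this kind. Hence $M^{zz}$ is one and the same operator $A_\varepsilon$ for all $u\in D$, and it has constant coefficients.

The second and third conclusions give

$$J_\varepsilon(y,z)=J_\varepsilon(y,0)+\tfrac12\langle z,A_\varepsilon z\rangle+\langle z,c_\varepsilon\rangle,$$

where $c_\varepsilon$ is constant by translation invariance.

By the first conclusion, the Euler–Lagrange expression of $J_\varepsilon(\cdot,0)$ has a linearization of order zero at every $y$. So it depends on the value $y(t)$ alone. Evaluating it on constants identifies it as $\nabla F_\varepsilon(y(t))$, where $F_\varepsilon(x)=J_\varepsilon(x,0)$. Therefore $J_\varepsilon(y,0)=\int_TF_\varepsilon(y)\,dt$.

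Let $\varepsilon\to0$. The functions $F_\varepsilon$ converge locally uniformly to the convex function $F(x)=J(x,0)$. Taking odd and even parts in $z$, we see that $c_\varepsilon$ converges to some $c$, and that $A_\varepsilon(\xi)$ converges for each $\xi\in Z^d$. The degrees being bounded, $A_\varepsilon$ converges coefficientwise to a symmetric operator $A$. This gives (2).

It remains to check that $A$ is positive and unimodular. By (7), $\tilde A=pA_1$, so $A_1$ has these properties. Applying (9) with $\varepsilon=1$ to large multiples of $(0,z)$, we find $A\le A_1\le2A$ on $Z^d$. The polynomial matrix $A_1^{-1}A$ thus has its eigenvalues in $[\frac12,1]$ on $Z^d$. By (A), its characteristic polynomial does not depend on $\xi$. Hence $A$ is positive definite on $R^d$ and has constant determinant.

COROLLARY. *Let $J$ be a convex variational integral with smooth Lagrangian. Suppose that its Euler–Lagrange operator $E$ is a bijection of $D$, and that the restriction of $E^{-1}v$ to any open set depends only on the restriction of $v$ to that set. Then, in the notation of Theorem* 1,

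$$E(u)=P^\dagger\big(\nabla F(y),\,Az+c\big),\qquad(y,z)=Pu .$$

*Proof.* Since $E$ commutes with translations, it maps the constants onto the constants. The gradient of the restriction of $J$ to $R^n$ is thus surjective, and $J$ is nondegenerate. By convexity,

$$J^*(v)=\int_T[u\cdot v-f(j^ku)]\,dt,\qquad u=E^{-1}v .$$

The integrand at $t$ depends only on the germ of $v$ at $t$. So $J^*$ is local, and we may differentiate (2).

We next decide when the quadratic term is needed.

THEOREM 2. *Let $J$ be a nondegenerate convex variational integral with local conjugate. Then $J(u)=\int_TF(Pu)\,dt$, for some convex $F$ and unimodular $P$, if and only if $J$ has a convex Lagrangian of some order. This is always so if $d=1$ or $n=1$. For every $d\ge2$ and $n\ge2$ there is such a $J$ for which it is not so.*

*Proof.* The expression $F(Pu)$ is itself a convex Lagrangian. Conversely, by Lemma 4, the variables $z$ are absent from the proof of Theorem 1 whenever $H$ has the form $B^\dagger B$. If $J$ has a convex Lagrangian, then so does $K$. In that case (7) is the integral of a nonnegative quadratic form in $j^kh$, so $H$ has the required form. It also has this form when $d=1$, by (8), and when $n=1$, since $H$ is then a positive constant.

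For the last assertion, write $\alpha=\xi_1$ and $\beta=\xi_2$. Parimala's matrix [7], in complex notation, is

$$A=\begin{pmatrix}4+\beta^2+\alpha^2\beta^2&\zeta\\ \bar\zeta&1+\alpha^2\beta^4\end{pmatrix},\qquad\zeta=\alpha\beta+\alpha\beta^3+i\beta+i\alpha^2\beta^3 .$$

Direct calculation gives $\det A=4$ and $A(-\xi)=\overline{A(\xi)}$. So $A$ is the symbol of a real, positive, unimodular operator. By Theorem 1,

$$J(u)=\tfrac12\langle u,(A\oplus I_{n-2})u\rangle$$

has a local conjugate.

Suppose that $J$ had a convex Lagrangian. The functional $J_1$ of Lemma 7 differs from $J$ by a constant, and it would have a smooth convex Lagrangian. Taking its second variation at $0$ and setting $\xi_3=\dots=\xi_d=0$, we would obtain $A=B^\dagger B$, where $B$ has two polynomial columns $B_1,B_2$.

We use the familiar Newton polygon argument. Each vertex of the Newton polygon of $B_j$, when doubled, is an exponent occurring in $|B_j|^2=A_{jj}$. Hence

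$$B_1=p_0+p_1\beta+p_2\alpha\beta,\qquad B_2=q_0+q_1\alpha\beta^2,$$

with constant complex vectors as coefficients. The diagonal entries show that $p_1,p_2,q_0,q_1$ are unit vectors. The equation $B_1^\dagger B_2=\zeta$ gives

$$p_2^\dagger q_0=p_1^\dagger q_1=1,\qquad p_1^\dagger q_0=p_2^\dagger q_1=i .$$

By the equality case of the Cauchy–Schwarz inequality, $q_0=p_2=ip_1$ and $q_1=p_1=ip_2$. Thus $p_1=-p_1$, which is impossible.

In particular, when $n=1$ the operator $P$ is a number. A nondegenerate convex scalar variational integral thus has a local conjugate only if it can be written with no derivatives at all.

Our last theorem allows measurable dependence on $t$, and constraints expressed by infinite values. Normal convex integrands are understood in the sense of [9]. For such an integrand, $f(t,w(t))$ is measurable whenever $w$ is [9, Corollary to Lemma 5].

THEOREM 3. *Let $f$ be a normal convex integrand on $T\times R^m$. Suppose that, for some $\delta>0$ and some summable function $\sigma$,*

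$$f(t,w)\ge\delta|w|-\sigma(t)\ \text{ for all }w,\qquad f(t,w)\le\sigma(t)\ \text{ for }|w|\le\delta .$$

*Let $B$ be an $m\times n$ operator with constant coefficients such that $B_0=B(0)$ is injective, and put*

$$J(u)=\int_Tf(t,Bu(t))\,dt .$$

*Then $J^*$ is local if and only if $B=B_0P$ with $P$ unimodular. In that case $J=I_F\circ P$, where $F(t,x)=f(t,B_0x)$.*

*Proof.* Assume that $J^*$ is local. The variational integral

$$K(u)=\delta\int_T(1+|Bu|^2)^{1/2}\,dt$$

is convex and nondegenerate, has a smooth Lagrangian, and satisfies $K\le J+C$. Define

$$L(v)=\int_TJ^*(v(\cdot+t))\,dt-C .$$

The integrand is lower semi-continuous in $t$ and bounded below by $-J(0)$. The functional $L$ is convex, local and translation-invariant, and $L\le K^*$. Since $J$ is bounded above on a ball of constants about $0$, $L$ tends to $+\infty$ on the constants. Thus $L$ is a local minorant of $K^*$.

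Apply the corollary to Lemma 3 with the single point $x_1=0$. It shows that $B^\dagger B$ is positive and unimodular. The polynomial matrix $B(B^\dagger B)^{-1}B^\dagger$ is an orthogonal projection for every real $\xi$, so it is constant by (A). Hence $B(\xi)$ always has the same range as $B_0$. It follows that $B=B_0P$, with $P=(B_0^\dagger B_0)^{-1}B_0^\dagger B$. As $|\det P|$ is a positive constant on $R^d$, the operator $P$ is unimodular.

For the converse it is enough to show that $(I_F)^*$ is local. Let $h_1,h_2$ have disjoint supports. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the support of $h_1$ and to $0$ on that of $h_2$. Given $y_1,y_2\in D$, put

$$y=\chi y_1+(1-\chi)y_2,\qquad y'=y_1+y_2-y .$$

Convexity of $F(t,\cdot)$ gives $I_F(y)+I_F(y')\le I_F(y_1)+I_F(y_2)$, while

$$\langle y,v+h_1+h_2\rangle+\langle y',v\rangle=\langle y_1,v+h_1\rangle+\langle y_2,v+h_2\rangle .$$

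Taking suprema, we obtain

$$(I_F)^*(v+h_1+h_2)+(I_F)^*(v)\ge(I_F)^*(v+h_1)+(I_F)^*(v+h_2).$$

The opposite inequality follows on replacing $v$ by $v+h_1$ and $h_1$ by $-h_1$.

REMARK. The results above do not classify degenerate integrals, such as those invariant under a gauge group containing nonzero constants. Dependence on $t$ and infinite values have been treated only in the setting of Theorem 3. We do not know whether a form like (2), with variable coefficients, holds for general convex integrals whose Lagrangians depend on $t$.
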